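# Sharp Convergence Orders of the Newton Method for the Two-Electron Kohn–Sham Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the Riemannian Newton method, with exact linear solves, for the closed-shell two-electron Kohn–Sham model on $\mathbb R^3$ in the local density approximation. Near a positive nondegenerate minimizer, its order of convergence depends on the tail of the initial guess. Let the minimizer decay at the exponential rate $\kappa$ and the initial guess at least at the rate $\theta\kappa$. For $\theta>1/3$, the convergence is quadratic in a weighted norm. For $0<\theta<1/3$, the worst-case order lies strictly between $5/3$ and $2$, and we determine it exactly. For every $q\in(5/3,2)$, we construct positive, exponentially decaying initial guesses, arbitrarily close to the minimizer, for which each $L^2$ error is exactly the $q$-th power of the previous one.

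## 1. Introduction

Kohn–Sham ground states minimize an energy under orthogonality constraints, so they can be computed by Newton methods on the Grassmann manifold [5]. Zhao, Bai and Jin [9] proved quadratic convergence for a discretized model without exchange-correlation. Dai, Zhang and Zhou [4, Theorem 3.11] proved it for the discretized Kohn–Sham model and a large family of retractions, assuming a bounded third derivative or a Lipschitz continuous Hessian. Altmann, Peterseim and Stykel [1] formulated the method in infinite dimensions.

The local density approximation (LDA) contains the term $\rho^{4/3}$, whose second derivative with respect to the orbitals is only Hölder continuous, with exponent $2/3$. This limited regularity has been treated in the analysis of discretization errors [3] and of a first-order solver [7]. For Newton's method, the classical theory of Keller [6] gives order $1+\alpha$ under a Hölder condition with exponent $\alpha$, which is $5/3$ here.

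The usual examples of subquadratic convergence, such as [8, Example 5], place the solution at the singularity. A two-electron ground state is instead positive everywhere, and it approaches the singularity only at infinity. These results therefore leave open whether the quadratic rate of [4] extends to the model on $\mathbb R^3$.

In this paper, we show that it does not, and we find the rate that replaces it. We consider one doubly occupied orbital, exact Newton directions, and initial guesses that are $H^2$-close to a positive nondegenerate minimizer $u_*$ with decay rate $\kappa$. The results are expressed by

$$\Theta(q)=\sup_{j,l\in\mathbb N_0}\left\{\Big(\frac35\Big)^j-\frac{2\,(2^{l+1}+1)}{3\,(q-1)\,q^{\,j+l+1}}\right\},\tag{1.1}$$

which is an increasing bijection from $(5/3,2)$ onto $(0,1/3)$.

- If $\theta>\Theta(q)$, every such guess with $u_0=O(e^{-\theta\kappa|x|})$ gives order at least $q$ (Theorem 3.5).
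- If $0<\theta<\Theta(q)$, some such guess gives $\|u_{n+1}-u_*\|_{L^2}=\|u_n-u_*\|_{L^2}^{\,q}>0$ for all $n$ (Theorem 4.4).

The second statement concerns an entire Newton sequence, so the quadratic regime is never reached. To our knowledge, this dependence of the order on the decay rate has not been observed before.

Section 2 presents the model and some estimates. Section 3 proves the convergence rates, and Section 4 shows that they are sharp. Section 5 contains concluding remarks. Appendix A checks that our iteration is the backtracking Newton method of [4] and gives systems that satisfy our assumptions.

## 2. Preliminaries

### 2.1. Kohn–Sham model

All functions are real. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^3)$. On $\mathcal M=\{u\in H^2(\mathbb R^3):\|u\|=1\}$, consider

$$E(u)=\frac12\int(|\nabla u|^2+Vu^2)+\frac14\int(W*u^2)u^2-\int\!\!\int_0^{u(x)}f(t)\,dt\,dx .$$

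Its unconstrained gradient is

$$F(u)=-\Delta u+Vu+(W*u^2)u-f(u).$$

The closed-shell two-electron LDA energy (see, e.g., [2]) equals $2E$ with $V=2V_{ext}$, $W=4/|x|$ and $f(t)=-2t\,v_{xc}(2t^2)$.

**Assumption 2.1.** $W$ is a positive multiple of $1/|x|$, and $V\in L^2_{loc}$ tends to zero at infinity. The function $f\in C^1(\mathbb R)\cap C^2(0,\infty)$ is odd, $f'(0)=0$, and $t^{1/3}f''(t)$ has a finite positive limit as $t\downarrow0$.

The basic example is Dirac exchange, $f(t)=c_x|t|^{2/3}t$ with $c_x>0$. The next assumption corresponds to [4, Assumption 2.6].

**Assumption 2.2.** There are a positive $u_*\in\mathcal M$ and $\kappa,\nu_1>0$ such that $F(u_*)=-\kappa^2u_*$ and $L=F'(u_*)+\kappa^2$ satisfies
$$\langle\varphi,L\varphi\rangle\ge\nu_1\|\varphi\|^2\qquad\text{for all }\varphi\in H^2\text{ with }\varphi\perp u_* .$$

Both assumptions are in force throughout. A unitary dilation and a rescaling of $E$ preserve them and the Newton iteration, so **we take $\kappa=1$**. The letter $C$ denotes constants independent of the iteration index.

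### 2.2. Auxiliary estimates

Hardy's inequality gives

$$\|W*(\varphi_1\varphi_2)\|_\infty\le C\|\varphi_1\|_{H^1}\|\varphi_2\|,\qquad\|(W*\varphi^2)u_*\|\le C\|\varphi\|^2.\tag{2.1}$$

The potential $V+W*u_*^2-f(u_*)/u_*$ tends to zero at infinity. Comparison with $e^{-(1\pm\eta)|x|}$ outside a large ball therefore yields, for every $\eta\in(0,1)$,

$$C_\eta^{-1}e^{-(1+\eta)|x|}\le u_*(x)\le C_\eta e^{-(1-\eta)|x|}.\tag{2.2}$$

We measure errors near the nuclei by $\|\varphi\|_{in}=\sup_x|\varphi(x)|e^{-|x|/2}$. By (2.2),

$$|W*(u_*\varphi)|(x)\le C\|\varphi\|_{in}/(1+|x|).\tag{2.3}$$

Put $\gamma=9/10$ and $h_y(x)=e^{-\gamma|x-y|}$. A positive function $M$ is called a *weight* if $M(x)\le e^{\gamma|x-y|}M(y)$ for all $x,y$. A supremum of weights is a weight whenever it is finite.

**Lemma 2.3.** *Let $A=-\Delta+1+Q$ with $|Q|\le1/10$. Then $A^{-1}$ has a positive kernel, and $C^{-1}M\le A^{-1}M\le CM$ for every weight $M$, with an absolute constant $C$. If $Q_0\in L^2$ has compact support, then $A^{-1}|Q_0|\le C(Q_0)h_0$.*

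*Proof.* The kernel lies between the two kernels $e^{-\sqrt{1\pm0.1}\,|x-y|}/(4\pi|x-y|)$. These are locally square integrable, and $\sqrt{0.9}>\gamma$. ∎

For a function $v$ with $|v|\le1$, define the Taylor remainders

$$\mathcal N=f(u_*)-f(u_*+v)+f'(u_*+v)v,\qquad\tilde{\mathcal N}=f(u_*+v)-f(u_*)-f'(u_*)v .$$

Their size is described by

$$\Phi=\min\{|v|^{5/3},u_*^{-1/3}v^2\},\qquad T_r(b)=\max\{\tfrac53b,\;2b-\tfrac r3\}.$$

The two branches of $T_r$ meet at $b=r$.

**Lemma 2.4.**

1. *We have $|\mathcal N|+|\tilde{\mathcal N}|\le C\Phi$.*
2. *There is $\tau>0$ such that $|\mathcal N|\ge\tau\Phi$ wherever $u_*+|v|\le\tau$ and $|v|/u_*\notin[\tau,1/\tau]$.*
3. *If $|v(x)|\le e^{-b}h_y(x)$ at a point $x$, then $|\mathcal N(x)|\le C_\eta e^{-T_{(1+\eta)|y|}(b)}h_y(x)$ for every $\eta\in(0,1)$.*

*Proof.* On bounded sets $|f''(t)|\le C|t|^{-1/3}$, so $f'$ is $2/3$-Hölder continuous. This gives the bound $C|v|^{5/3}$. The bound $Cu_*^{-1/3}v^2$ follows from it if $|v|>u_*/2$, and from Taylor's formula otherwise.

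If $|v|\le u_*/2$, then $\mathcal N=\frac12f''(t)v^2$ with $t$ comparable to $u_*$. If $u_*\le|v|$, then

$$\mathcal N=\int_0^vtf''(t)\,dt+O(u_*^{2/3}|v|).$$

Assertion 2 follows from these two formulas and Assumption 2.1. Assertion 3 follows from assertion 1, since (2.2) gives $u_*^{-1/3}h_y\le C_\eta e^{(1+\eta)|y|/3}$. ∎

Let $Q_*=V+W*u_*^2-f'(u_*)$, and let $Q_0\in L^2$ be its restriction to a ball outside which $|Q_*|\le1/20$. Then

$$L=A_*+Q_0+\mathcal K,\qquad A_*=-\Delta+1+Q_*-Q_0,\qquad\mathcal K\varphi=2(W*(u_*\varphi))u_* .$$

We also need the function

$$k=Lu_*=2(W*u_*^2)u_*+f(u_*)-f'(u_*)u_*,\qquad |k|\le Cu_* .$$

**Lemma 2.5.** *The map $(\varphi,\nu)\mapsto(L\varphi-\nu u_*,\langle u_*,\varphi\rangle)$ is an isomorphism from $H^2\times\mathbb R$ onto $L^2\times\mathbb R$. The functions $k$ and $u_*$ are linearly independent. The solution of $L\chi-\nu_\chi u_*=k$, $\chi\perp u_*$, satisfies $|\chi|\le Ch_0$ and $\omega:=\langle\chi,k\rangle>0$.*

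*Proof.* The compression of $L$ to $u_*^\perp$ is self-adjoint and bounded below by $\nu_1$, which proves the first claim. The ratio $k/u_*$ is comparable to $1/|x|$ at infinity, so it is not constant. Hence $\chi\neq0$ and $\omega=\langle\chi,L\chi\rangle>0$. The decay of $\chi$ follows from Lemma 2.3 applied to $A_*\chi=k+\nu_\chi u_*-\mathcal K\chi-Q_0\chi$. ∎

## 3. The Newton method

For $u\in\mathcal M$, let $\Lambda(u)=\langle u,F(u)\rangle$. The Newton direction $D$ is determined by

$$(F'(u)-\Lambda(u))D+F(u)-\Lambda(u)u=\mu u,\qquad D\perp u,\quad\mu\in\mathbb R,\tag{3.1}$$

and the next iterate is

$$u^+=\frac{u+tD}{\|u+tD\|},\qquad t=t(\|D\|)=1+O(\|D\|^2).\tag{3.2}$$

Here $t(\cdot)$ is a fixed continuous function that specifies the retraction; see Appendix A. We write

$$v=u-u_*,\qquad d=\|v\|_{H^2},\qquad c=\|v\|_{in}\le Cd.$$

A superscript $+$ refers to $u^+$, and a subscript $n$ to the $n$-th iterate.

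### 3.1. Convergence

All later arguments rest on the following description of one step.

**Proposition 3.1.** *For small $d$, the map $u\mapsto u^+$ is well defined and continuous in $H^2$. With $\mathcal E=c^{1/5}d^{9/5}+d^{7/3}$, we have*

$$d^+\le C(d^2+\|\mathcal N\|),\qquad d^+\le Cd^{2/3}\|v\|,\tag{3.3}$$

$$c^+\le C(\|v\|^2+\mathcal E)\le Cd^2,\qquad-\langle k,v^+\rangle\ge\tfrac\omega4\|v\|^2-C\mathcal E.\tag{3.4}$$

*Moreover, there are an operator $A$ as in Lemma 2.3, numbers $\alpha_1=1+O(d^2)$ and $\alpha_2=O(d^2)$, and a function $\psi$ such that*

$$|v^+-\alpha_1A^{-1}(\psi v-\mathcal N)-\alpha_2v|\le Cd^2h_0,\tag{3.5}$$

$$|\psi(x)+\langle k,v\rangle|\le C\Big(\frac c{1+|x|}+d^2\Big).\tag{3.6}$$

*Proof.* Put $\delta=\Lambda(u)+1=\langle u,F(u)+u\rangle$. We have $F(u)+u=Lv-\tilde{\mathcal N}+O_{L^2}(d^2)$, and $|u\tilde{\mathcal N}|\le Cv^2$ by Lemma 2.4. Hence

$$\delta=\langle k,v\rangle+O(d^2).\tag{3.7}$$

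In terms of $w=v+D$ and $\nu=\mu+\delta$, equation (3.1) reads

$$(F'(u)-\Lambda(u))w-\nu u=(W*v^2)u_*+G,\qquad\langle u,w\rangle=\tfrac12\|v\|^2,\tag{3.8}$$

where $G=(2W*(uv)-\delta)v-\mathcal N$. The operator $F'(u)-\Lambda(u)-L$ has norm $O(d^{2/3})$ on $L^2$. By Lemma 2.5 and (2.1), system (3.8) has a unique solution, which depends continuously on $u$ and satisfies

$$\|w\|_{H^2}+|\nu|\le C(d\|v\|+\|\mathcal N\|)\le Cd^{2/3}\|v\|.\tag{3.9}$$

Since $u+tD=u_*+tw+(1-t)v$ and $\|u+tD\|^2=1+t^2\|w-v\|^2$, we obtain

$$v^+=\alpha_1w+\alpha_2v+\alpha_3u_*,\tag{3.10}$$

with $\alpha_1-1,\ \alpha_2=O(\|v\|^2)$ and $\alpha_3=-\frac12\|v\|^2(1+O(d^{2/3}))$. This proves (3.3).

Next, (3.8) and (3.9) give

$$Lw-\nu u_*=(W*v^2)u_*+G+O_{L^2}(d^{7/3}),\qquad\langle u_*,w\rangle=O(\|v\|^2).\tag{3.11}$$

The number $\ell=\sup|v|e^{-|x|/20}$ satisfies $c\le\ell\le Cc^{1/10}d^{9/10}$. Using (2.3), (3.7) and $u_*^{-1/3}\le Ce^{2|x|/5}$, we find

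$$\|G\|_{in}\le C(c+d^2)c+C\ell^2\le C\mathcal E .$$

Thus $w_1=A_*^{-1}G$ satisfies $\|w_1\|_{in}\le C\mathcal E$, and so $\|(Q_0+\mathcal K)w_1\|+|\langle u_*,w_1\rangle|\le C\mathcal E$. Applying Lemma 2.5 to $(w-w_1,\nu)$ gives

$$\|w\|_{in}+|\nu|\le C(\|v\|^2+\mathcal E)\le Cd^2.\tag{3.12}$$

With (3.10), this proves the first part of (3.4).

For the second part, use $k=L\chi-\nu_\chi u_*$ and $\langle u_*,v^+\rangle=-\frac12\|v^+\|^2$. By (3.10) and (3.11),

$$\langle k,v^+\rangle=\langle\chi,Lw\rangle+\alpha_3\omega+O(d^3)=-\frac\omega2\|v\|^2+\int v^2\,W*(\chi u_*)+O(\mathcal E).$$

By (2.3), $|W*(\chi u_*)|\le\omega/4$ outside a fixed ball. The integral over that ball is $O(\ell^2)=O(\mathcal E)$, so (3.4) follows.

Finally, let $A=-\Delta+1+V+W*u^2-f'(u)-\delta-Q_0$. Lemma 2.3 applies to $A$ for small $d$, and (3.8) can be written as

$$Aw=\psi v-\mathcal N+\phi u_*-Q_0w,$$
$$\psi=\nu-\delta+2W*(uv-uw),\qquad\phi=\nu+W*(v^2-2uw).$$

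Estimates (2.1), (2.3), (3.7), (3.9) and (3.12) give (3.6), as well as $|\phi|\le Cd^2$ and $|Q_0w|\le Cd^2|Q_0|$. Lemma 2.3 and (3.10) now yield (3.5). ∎

In particular, if $|v|\le M$ and $|\mathcal N|\le M'$ for weights $M$ and $M'$, then

$$|v^+|\le C\big((c+d^2)M+M'+d^2h_0\big).\tag{3.13}$$

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, there is $d_*>0$ such that $d_0\le d_*$ implies $d_{n+1}\le Cd_n^{5/3}\le d_n/2$ for all $n$. If in addition $u_0=O(e^{-\theta|x|})$ with $0<\theta\le1/2$, then $K_n=\sup|v_n|e^{\theta|x|}$ tends to zero. If moreover $\theta>1/3$, then*
$$K_{n+1}+d_{n+1}\le C_\theta(K_n+d_n)^2 .$$

*Proof.* The first claim follows from (3.3). Since $|\mathcal N_n|\le Cd_n^{2/3}|v_n|$, estimate (3.13) gives $K_{n+1}\le Cd_n^{2/3}K_n+Cd_n^2$, and so $K_n\to0$. If $\theta>1/3$, then $u_*^{-1/3}\le C_\theta e^{\theta|x|}$, which gives $|\mathcal N_n|\le C_\theta K_n^2e^{-\theta|x|}$. We insert this into (3.3) and (3.13). ∎

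### 3.2. Convergence rate

Fix $q\in(5/3,2)$ and put

$$s=\frac2{q(q-1)}>1,\qquad m_n=2q^{n-1}=s(q^{n+1}-q^n).$$

The terms in (1.1) are $(3/5)^j-s(2^{l+1}+1)/(3q^{j+l})$. Their supremum is positive because $q>5/3$. Locally in $q$ it is a maximum over finitely many pairs $(j,l)$, because $q<2$. Hence $\Theta$ is continuous and strictly increasing.

As $q\downarrow5/3$, all terms with a given $j$ become negative, so $\Theta(q)\to0$. As $q\uparrow2$, the limit is $\sup_j\{(3/5)^j-\frac23\,2^{-j}\}=1/3$. Some rounded values are:

| $q$ | 1.80 | 1.85 | 1.90 | 1.95 | 1.99 |
|---|---|---|---|---|---|
| $\Theta(q)$ | 0.0097 | 0.0399 | 0.0923 | 0.1788 | 0.2971 |

Formula (3.5) suggests two ways in which a distant error survives a step. It passes through the remainder $\mathcal N$, or it is multiplied by $\psi$, which is about the square of the preceding error. On a logarithmic scale, this leads to the recursion

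$$b_{n+1}=\min\{T_r(b_n),\;b_n+m_n\},\qquad r\ge0,\quad b_n>0.\tag{3.14}$$

We call the index $n$ *nonlinear* if $T_r(b_n)\le b_n+m_n$, and *linear* otherwise.

**Lemma 3.3.** *The nonlinear indices of a solution of (3.14) form an interval. Every linear index $n$ that comes after a nonlinear one satisfies $b_n>m_n$.*

*Proof.* Let $n-1$ be nonlinear and $n$ linear. If $b_n\le r$, then $b_n=\frac53b_{n-1}$, and
$$T_r(b_n)-b_n=\tfrac53\cdot\tfrac23b_{n-1}\le\tfrac53m_{n-1}<m_n,$$
a contradiction. Hence $b_n>r$ and $b_n-r/3>m_n$. The last inequality makes $n$ linear and implies $b_{n+1}-r/3>2m_n>m_{n+1}$, so it persists. ∎

**Lemma 3.4.** *If $b_0=\Theta(q)r+s$, then $b_n\ge q^n$ for all $n\ge0$.*

*Proof.* Write $\Theta=\Theta(q)$. Up to the first nonlinear index, $b_n=\Theta r+sq^n$. By Lemma 3.3, the inequality $m_n>q^n$, and the homogeneity of $T_r(b)$ in $(r,b)$, it suffices to prove
$$T_r^i(\Theta r+s)\ge q^i\qquad\text{for all }r\ge0,\ i\ge1.$$

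The left side is a positive, piecewise affine function of $r$. Its minimum is therefore attained at $r=0$, where it equals $2^is$, or at a breakpoint.

At a breakpoint, $T_r^j(\Theta r+s)=r$ for some $j<i$. This means that $(5/3)^j(\Theta r+s)=r$. With $l=i-j$, definition (1.1) gives
$$\frac sr=\Big(\frac35\Big)^j-\Theta\le s\,\frac{2^{l+1}+1}{3q^i}.$$
The value at the breakpoint is thus $T_r^l(r)=r(2^{l+1}+1)/3\ge q^i$. ∎

**Theorem 3.5.** *Under Assumptions 2.1 and 2.2, let $q\in(5/3,2)$ and $\theta>\Theta(q)$. If $d_0\le d_*$ and $u_0=O(e^{-\theta|x|})$, then there is $a>0$ such that $d_n\le\exp(-aq^n)$ for all large $n$.*

*Proof.* We may assume $\theta\le1/2$. Choose $\eta\in(0,1)$ with $(1+\eta)^2\Theta\le\theta$. For a large $\lambda$, put $\lambda_n=\lambda(1+\eta q^{-n/2})$. Let $b_n(y)$ be the sequence of Lemma 3.4 with $r=(1+\eta)|y|/\lambda$, and define the weights

$$M_n^{\lambda'}=\max\Big\{e^{-\lambda'm_n}h_0,\ \sup_ye^{-\lambda'b_n(y)}h_y\Big\},\qquad\lambda'>0 .$$

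We prove by induction that

$$d_n\le e^{-\lambda_nq^n},\qquad c_n\le e^{-\lambda_nm_n},\qquad|v_n|\le M_n^{\lambda_n}.\tag{3.15}$$

Taking $y=x$ shows that $M_0^{\lambda_0}\ge e^{-\lambda_0s-\theta|x|}$. Whatever the value of $\lambda$, Theorem 3.2 therefore gives (3.15) for $n=0$ once finitely many iterates have been discarded.

Assume (3.15) and put $M=M_{n+1}^{\lambda_n}$. Since $T_{\lambda r}(\lambda_nb)\ge\lambda_nT_r(b)$ and $2m_n\ge m_{n+1}$, Lemma 2.4 gives $|\mathcal N_n|\le CM$. By (3.14) and (3.15),
$$(c_n+d_n^2)M_n^{\lambda_n}\le2M,\qquad d_n^2h_0\le M.$$
Hence (3.13) and (3.4) give $|v_{n+1}|\le CM$ and $c_{n+1}\le Ce^{-\lambda_nm_{n+1}}$.

Lemma 3.4 and $\lambda_nb_{n+1}(y)\ge\Theta|y|$ imply $M\le\min\{e^{-\lambda_nq^{n+1}},e^{-\Theta|x|}\}$. So (3.3) yields
$$d_{n+1}\le C(\lambda q^n)^{3/2}e^{-\lambda_nq^{n+1}}.$$

Replacing $\lambda_n$ by $\lambda_{n+1}$ enlarges each of these three bounds by at least the factor $\exp(\lambda\eta(q-\sqrt q)\,q^{n/2})$. For large $\lambda$, this absorbs the prefactors for all $n$ and completes the induction. ∎

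## 4. Sharpness of the rate

Fix $q\in(5/3,2)$ and $0<\theta<\Theta(q)$. We add to $u_*$ a sequence of increasingly distant bumps, arranged so that the $j$-th bump dominates the error at step $j$.

### 4.1. Choice of the parameters

All bumps will follow rescaled copies of one solution of (3.14).

**Lemma 4.1.** *There are $r>0$ with $1+r/3>2/q$, integers $p,J\ge1$, and a solution $(b_i)_{i\in\mathbb Z}$ of (3.14) with $b_0=1$ such that:*

1. *$\inf_ib_i>\theta r$, $\ \inf_{i\ne0}b_i/q^i>1$, and $b_J>m_J+r$;*
2. *$\inf_{i<-p}(T_r(b_i)-b_i-m_i)>0$;*
3. *$T_r(b_i)<b_i+m_i$ and $b_i\ne r$ for $-p\le i<0$;*
4. *$b_i\le q^i+\frac49r$ for $i\le0$.*

*Proof.* Consider the nonempty open interval
$$I=\{r:\ \tfrac12+\tfrac r6>\tfrac1q,\quad2-\tfrac r3>q,\quad r<\tfrac35\}.$$
Let $(j,l)$ attain (1.1). Then $l$ minimizes $(2^{l+1}+1)/q^l$, so $l\ge1$. Comparison with $l\pm1$ shows that $\bar r=3/(2^{l+1}+1)$ lies in the closure of $I$.

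Put $B_i(r)=T_r^{-i}(1)$, where $T_r^{-1}(b)=\min\{3b/5,\ b/2+r/6\}$. Since $B_{j+l}(\bar r)=(3/5)^j\bar r$, we have
$$B_{j+l}(\bar r)-sq^{-j-l}=\Theta(q)\bar r .$$

On $I$ we have $B_1=\frac12+\frac r6$. By induction, every $B_i$ with $i\ge1$ is piecewise affine there, with slopes in $(0,1/3)$. Each of the equations
$$B_i=r,\qquad\tfrac23B_i=m_{-i},\qquad B_i-r/3=m_{-i}\qquad(i\ge1)$$
thus has at most one root in $I$. Choose $r\in I$ different from all these roots and so close to $\bar r$ that $B_{j+l}(r)-sq^{-j-l}>\theta r$.

Starting from $b_0=1$, solve (3.14) forwards, and backwards by $b_i=\max\{T_r^{-1}(b_{i+1}),\,b_{i+1}-m_i\}$. The sequence is increasing, and
$$b_{-\infty}:=\inf_ib_i\ge B_{j+l}-\sum_{i<-j-l}m_i=B_{j+l}-sq^{-j-l}>\theta r .$$

The index $-1$ is nonlinear, because $B_1>\frac12>1-m_{-1}$. On the other hand, $T_r(b_i)-b_i-m_i\ge\frac23\theta r-m_i$, and $m_i\to0$ as $i\to-\infty$. By Lemma 3.3, the nonlinear indices form an interval with a left endpoint $-p$. This proves assertion 2. Since $b_{-i}=B_i$ for $1\le i\le p$, the choice of $r$ gives assertion 3.

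We next bound $b_i/q^i$ from below.

- For $i\le-p$, we have $b_i=b_{-\infty}+sq^i$, so $b_i/q^i\ge s$.
- For $-p\le i<0$, the ratio $b_{i+1}/b_i=T_r(b_i)/b_i$ is nondecreasing in $i$. It is thus at most $1/B_1<q$, and $b_i/q^i\ge qB_1>1$.
- For $i\ge0$, we have $T_r(b_i)\ge(2-r/3)b_i>qb_i$ and $m_i=s(q-1)q^i$. Hence $b_1>q$, and by induction $b_i/q^i\ge\min\{s,b_1/q\}$ for $i\ge1$.

The nonlinear indices are bounded above, since a nonlinear $i\ge0$ satisfies $2^i(1-r/3)=b_i-r/3\le m_i$. For large $i$, the difference $b_i-sq^i$ is therefore constant. Since $sq^i-m_i=s(2-q)q^i$, we get $b_i-m_i\to\infty$. This completes assertion 1.

Finally, let $-p\le i<0$. If $b_i\ge r$, then $b_i=r/3+2^i(1-r/3)\le r/3+q^i$. If $b_i<r$, then $\frac23b_i\le m_i$ gives $q^i\ge\frac59b_i$, so $b_i-q^i\le\frac49r$. For $i\le-p$, the difference $b_i-q^i$ increases with $i$. This proves assertion 4. ∎

For $a>0$ and $\xi\in[-\epsilon,\epsilon]^{\mathbb N_0}$, put $a_n=aq^n$ and $r_j=ra_j$. Define $\beta_{n,j}$, for $j\ge0$ and $0\le n\le j+J$, by

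$$\beta_{0,j}=a_j(b_{-j}+\xi_j),\qquad\beta_{n+1,j}=\min\{T_{r_j}(\beta_{n,j}),\ \beta_{n,j}+2a_{n-1}\}.$$

The maps in (3.14) have slopes in $[1,2]$. For $i<-p$, they are translations on a neighborhood of $b_i$ whose size is independent of $i$. For small $\epsilon$ and $\epsilon'=2^{p+J+1}\epsilon$, it follows that

$$|\beta_{n,j}-a_jb_{n-j}|\le\tfrac12\epsilon'a_j,\qquad\pm(\beta_{j,j}-a_j)\ge\epsilon a_j\ \text{ if }\xi_j=\pm\epsilon.\tag{4.1}$$

By Lemma 4.1, we can fix first $\sigma>0$ and then $\epsilon>0$ so small that

$$\beta_{n,j}\ge\theta r_j+\sigma a_j,\qquad\beta_{n,j}\ge(1+2\sigma)a_n\ \ (n\ne j),\qquad\beta_{j+J,j}\ge2a_{j+J-1}+r_j,\tag{4.2}$$

$$T_{r_j}(\beta_{n,j})\ge\beta_{n,j}+2a_{n-1}+2\sigma a_j\qquad(n<j-p),\tag{4.3}$$

$$T_{r_j}(\beta_{n,j})\le\beta_{n,j}+2a_{n-1}-2\sigma a_j,\quad|\beta_{n,j}-r_j|\ge\sigma a_j\qquad(j-p\le n<j),\tag{4.4}$$

$$\beta_{n,j}+2\sigma a_j\le(1-\epsilon')a_n+\tfrac12r_j\qquad(n\le j).\tag{4.5}$$

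We also require

$$\epsilon'<\min\{\sigma,\tfrac r6,\tfrac17\},\qquad(1+2\sigma)q<2(1-\epsilon'),\qquad\tfrac2{5q}+\tfrac95(1-\epsilon')>2.\tag{4.6}$$

These choices do not depend on $a$, which is taken large last. **From now on, $o(1)$ tends to zero as $a\to\infty$, uniformly in $\xi$ and in all indices**, and $o(a_j)$ means $o(1)a_j$. For example, $j+1=o(a_j)$.

### 4.2. Construction of the initial guess

By Lemma 2.5, there is $\zeta\in C_c^\infty$ with $\langle u_*,\zeta\rangle=0$ and $\langle k,\zeta\rangle=-1$. Put

$$x_j=((-1)^jr_j,0,0),\qquad g_j(x)=e^{-\gamma\sqrt{1+|x-x_j|^2}},$$

so that $e^{-1}h_{x_j}\le g_j\le h_{x_j}$. With a normalizing factor $\alpha_0>0$, we take

$$u_0=\alpha_0\Big(u_*+e^{-2a_{-1}}\zeta+\sum_{j\ge0}e^{-\beta_{0,j}}g_j\Big).\tag{4.7}$$

By (4.2), $d_0+\sup|v_0|e^{\theta|x|}=o(1)$. For large $a$, the function $u_0$ is positive and all its Newton iterates are defined. The series converges in $H^2$ uniformly in $\xi$, so each iterate depends continuously on $\xi$ in the product topology.

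We now introduce bounds for the amplitudes of the bumps. Optimizing over $\eta$ in Lemma 2.4 gives a function $\vartheta$, with $\vartheta(R)/R\to0$ as $R\to\infty$, such that pointwise

$$|v|\le e^{-b}h_y\quad\Longrightarrow\quad|\mathcal N|\le e^{\vartheta(|y|)-T_{|y|}(b)}h_y.\tag{4.8}$$

For a constant $C_1\ge1$ fixed below, set $P_{0,j}=2^{j+3}e^{-\beta_{0,j}}$ and

$$N_{n,j}=e^{\vartheta(r_j)-T_{r_j}(-\log P_{n,j})},\qquad P_{n+1,j}=C_1\max\{e^{-2a_{n-1}}P_{n,j},\,N_{n,j}\}.$$

By (4.3) and induction, $P_{n,j}=2^{j+3}C_1^ne^{-\beta_{n,j}}$ for $n\le j-p$. At most $p+J$ further steps remain, and $T_r$ is $2$-Lipschitz. Hence

$$P_{n,j}=e^{-\beta_{n,j}+o(a_j)},\qquad N_{n,j}=e^{-T_{r_j}(\beta_{n,j})+o(a_j)}\qquad(n\le j+J).\tag{4.9}$$

By (4.2), $2^{j+1}P_{n,j}=e^{-(1+o(1))\beta_{n,j}}$. Together with (4.1), this gives

$$\sum_{j\ge n-J,\ j\ne n}P_{n,j}\le e^{-(1+\sigma)a_n},\qquad P_{n,n}\le e^{-(1-\epsilon')a_n}.\tag{4.10}$$

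**Lemma 4.2.** *There is $C_0$ with the following property for large $a$. If $\|v_i\|=e^{-a_i}$ for $0\le i<n$, then*

$$d_n\le e^{-\beta_{n,n}+o(a_n)}\le e^{-(1-\epsilon')a_n},\tag{4.11}$$

$$c_n\le C_0e^{-2a_{n-1}},\qquad-\langle k,v_n\rangle\ge C_0^{-1}e^{-2a_{n-1}},\tag{4.12}$$

$$|v_n|\le\max\Big\{e^{-(1+\sigma)a_n}h_0,\ \sup_{j>n-J}P_{n,j}h_{x_j}\Big\}.\tag{4.13}$$

*Proof.* Let $n=0$. We have $\|g_j\|_{in}\le e^{-r_j/2}$, and $1+r/3>2/q$ gives
$$\beta_{0,j}+r_j/2\ge2a_{-1}+(r/6-\epsilon')a_j .$$
So the sum in (4.7) has $\|\cdot\|_{in}$-norm $o(1)e^{-2a_{-1}}$. By (4.10), its squared $L^2$ norm is also $o(1)e^{-2a_{-1}}$. Hence $\alpha_0=1+o(1)e^{-2a_{-1}}$, and (4.12) follows from the choice of $\zeta$. Moreover,

$$\Big|v_0-\alpha_0\sum_je^{-\beta_{0,j}}g_j\Big|\le Ce^{-2a_{-1}}h_0,\tag{4.14}$$

and this difference has $H^2$ norm $O(e^{-2a_{-1}})$. With (4.6) and (4.10), this proves (4.11) and (4.13).

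Now assume the conclusions for $n$, together with $\|v_n\|=e^{-a_n}$. Conditions (4.6) imply $\mathcal E_n=o(1)e^{-2a_n}$. Thus (3.4) gives (4.12) for $n+1$, with a constant $C_0$ that depends only on Proposition 3.1 and $\zeta$.

By (4.8) and (4.13),

$$|\mathcal N_n|\le\max\Big\{e^{-2a_n}h_0,\ \sup_{j>n-J}N_{n,j}h_{x_j}\Big\}.\tag{4.15}$$

We also have $e^{-2a_n}\le d_n^2\le e^{-(1+2\sigma)a_{n+1}}$ and $N_{n,j}\le P_{n+1,j}$. Hence (3.3), (4.9) and (4.10) give (4.11) for $n+1$.

For a suitable $C_1$ depending on $C_0$, estimate (3.13) yields
$$|v_{n+1}|\le\max\Big\{Cd_n^2h_0,\ \sup_{j>n-J}P_{n+1,j}h_{x_j}\Big\}.$$
The term $j=n+1-J$, if present, is at most $e^{-2a_n}h_0$, by the last inequality in (4.2) and $h_{x_j}\le e^{\gamma r_j}h_0$. This proves (4.13) for $n+1$. ∎

The next lemma shows that cancellation cannot destroy the $j$-th bump before step $j$.

**Lemma 4.3.** *If $a$ is large and $\|v_i\|=e^{-a_i}$ for $0\le i<j$, then $\|v_j\|\ge e^{-\beta_{j,j}-o(a_j)}$.*

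*Proof.* Write $\beta_n=\beta_{n,j}$ and $[\varphi]=\sup|\varphi|h_{x_j}$. Since $1/h_{x_j}$ is a weight, $[A_n^{-1}\varphi]\le C[\varphi]$.

For $i\ne j$, we have $\gamma|x_i-x_j|\ge\gamma(1-q^{-2})r_j>r_j/2$. Thus $[h_{x_i}]\le e^{-r_j/2}$, and likewise $[h_0]\le e^{-r_j/2}$. By (4.5), (4.10), (4.13) and (4.15),

$$[v_n]\le e^{-\beta_n+o(a_j)},\qquad[\mathcal N_n]\le N_{n,j}+e^{-\beta_{n+1}-2\sigma a_j},\qquad d_n^2[h_0]\le e^{-\beta_{n+1}-2\sigma a_j}\tag{4.16}$$

for $n<j$. Put $n_0=\max\{j-p,0\}$. We prove the following claim for $n_0\le n\le j$. Its case $n=j$ gives the lemma.

*Claim.* The unit ball about $x_j$ contains a ball $\mathcal B_n$ of radius $e^{-o(a_j)}$ on which $|v_n|\ge e^{-\beta_n-o(a_j)}$.

*The steps before $n_0$.* For $n<n_0$, put $\tilde\psi_n=\max\{\psi_n,\,e^{-2a_{n-1}}/(2C_0)\}$. By (3.6), (4.11) and (4.12), this function is comparable to $e^{-2a_{n-1}}$, and it equals $\psi_n$ outside a fixed ball. Hence
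$$|(\tilde\psi_n-\psi_n)v_n|\le Ce^{-4a_{n-1}}h_0\le Cd_n^2h_0 .$$
So (3.5) remains true with $\tilde\psi_n$ in place of $\psi_n$.

With the coefficients $\alpha_1,\alpha_2$ of step $n$, define
$$z_0=\alpha_0e^{-\beta_0}g_j,\qquad z_{n+1}=\alpha_1A_n^{-1}(\tilde\psi_nz_n)+\alpha_2z_n .$$
For a sufficiently large fixed $C_2$, we have
$$C_2^{-n-1}e^{-\beta_n}h_{x_j}\le z_n\le C_2^{n+1}e^{-\beta_n}h_{x_j}\qquad(n\le n_0).$$
This follows by induction from Lemma 2.3 and $\beta_{n+1}=\beta_n+2a_{n-1}$. The term $\alpha_2z_n$ is absorbed because $C_2^{2n+2}d_n^2e^{2a_{n-1}}=o(1)$.

From (4.14), (4.10) and (4.5), we get $[v_0-z_0]\le e^{-\beta_0-\sigma a_j}$. From (3.5), (4.3), (4.9) and (4.16), we get
$$[v_{n+1}-z_{n+1}]\le Ce^{-2a_{n-1}}[v_n-z_n]+e^{-\beta_{n+1}-\sigma a_j}.$$
Therefore $[v_{n_0}-z_{n_0}]\le C^{n_0+1}e^{-\beta_{n_0}-\sigma a_j}$. Since $n_0+1=o(a_j)$, the claim holds for $n_0$ on the whole unit ball.

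*The remaining steps.* Assume the claim for some $n$ with $n_0\le n<j$. On $\mathcal B_n$, we have $|v_n|=e^{-\beta_n+o(a_j)}$ and $u_*=e^{-r_j+o(a_j)}$. By (4.4), assertion 2 of Lemma 2.4 applies and gives
$$|\mathcal N_n|\ge e^{-\beta_{n+1}-o(a_j)}\quad\text{on }\mathcal B_n .$$
Being continuous, $\mathcal N_n$ has constant sign there.

Put $Y=A_n^{-1}(\psi_nv_n-\mathcal N_n)$. By (3.5), (4.4) and (4.16),

$$[\psi_nv_n]+[v_{n+1}-\alpha_1Y]\le e^{-\beta_{n+1}-\sigma a_j},\qquad[Y]+[\Delta Y]\le e^{-\beta_{n+1}+o(a_j)}.\tag{4.17}$$

The interior gradient estimate for the Laplacian gives $|\nabla Y|\le e^{-\beta_{n+1}+o(a_j)}$ on the unit ball about $x_j$.

Take a smooth $\varphi\ge0$ of integral one, supported in the ball concentric with $\mathcal B_n$ of half its radius, such that $\|A_n\varphi\|_{L^1}\le e^{o(a_j)}$. Then
$$|\langle Y,A_n\varphi\rangle|=|\langle\psi_nv_n-\mathcal N_n,\varphi\rangle|\ge e^{-\beta_{n+1}-o(a_j)}.$$
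So $|Y|\ge e^{-\beta_{n+1}-o(a_j)}$ at some point of the smaller ball. By the gradient bound, half of this lower bound holds on a ball $\mathcal B_{n+1}\subset\mathcal B_n$ of radius $e^{-o(a_j)}$. By (4.17), the claim follows for $n+1$.

This argument is used at most $p$ times, so the error terms remain uniform in $j$. ∎

It remains to tune the amplitudes.

**Theorem 4.4.** *Under Assumptions 2.1 and 2.2, let $q\in(5/3,2)$ and $0<\theta<\Theta(q)$. For every sufficiently large $a$, there is a positive $u_0\in\mathcal M$ whose iterates (3.1)–(3.2) satisfy*
$$\|u_n-u_*\|=\exp(-aq^n)\qquad\text{for all }n\ge0 .$$
*Moreover, $\|u_0-u_*\|_{H^2}+\sup_xe^{\theta|x|}|u_0-u_*|\to0$ as $a\to\infty$.*

*Proof.* Let $\Pi$ be the projection of $\mathbb R$ onto $[-\epsilon,\epsilon]$. The map
$$\xi\mapsto\Big(\Pi\big(\xi_j+\|v_j(\xi)\|-e^{-a_j}\big)\Big)_{j\ge0}$$
is continuous on the compact convex set $[-\epsilon,\epsilon]^{\mathbb N_0}$. By the Schauder–Tychonoff theorem, it has a fixed point.

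Suppose that, at this fixed point, $j$ is the first index with $\|v_j\|\ne e^{-a_j}$. Lemmas 4.2 and 4.3 give $\|v_j\|=e^{-\beta_{j,j}+o(a_j)}$.

If $\|v_j\|>e^{-a_j}$, the fixed point equation forces $\xi_j=\epsilon$. Then (4.1) gives $\|v_j\|<e^{-a_j}$, a contradiction. If $\|v_j\|<e^{-a_j}$, then $\xi_j=-\epsilon$, and (4.1) gives the opposite contradiction. Hence no such $j$ exists. The remaining assertions were noted after (4.7). ∎

Define the R-order of a Newton sequence as $\liminf_n\big(\log(1/\|v_n\|)\big)^{1/n}$. Theorems 3.2, 3.5 and 4.4 combine to give the following result.

**Corollary 4.5.** *Under Assumptions 2.1 and 2.2, consider all $u_0\in\mathcal M$ with $d_0\le d_*$ and $u_0=O(e^{-\theta\kappa|x|})$. The infimum of their R-orders equals $5/3$ if $\theta=0$, equals $\Theta^{-1}(\theta)$ if $0<\theta<1/3$, and is at least $2$ if $\theta\ge1/3$.*

**Remark 4.6.** There is no conflict with [4, Theorem 3.11], which concerns a fixed smooth discretization. Consider, however, discretizations whose errors converge to those of Theorem 4.4 for each fixed $n$. Since $\|v_{n+1}\|/\|v_n\|^2=\exp((2-q)aq^n)$, they cannot all satisfy a quadratic estimate with the same constant and the same starting index.

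## 5. Concluding remarks

We have determined the worst-case order of the exact Newton method near a positive nondegenerate minimizer of the two-electron LDA model, for every initial decay rate below $\kappa/3$. Above this threshold the convergence is quadratic in a weighted norm. Below it, quadratic convergence can fail although the Newton equation is solved exactly, and this is so for every retraction of the form (3.2).

The initial guesses of Theorem 4.4 are specially constructed. We have not shown that a plain tail $e^{-\theta\kappa|x|}$ attains the worst-case order. The case of several orbitals also remains open, since the orbitals then decay at different rates and $\psi$ becomes a matrix.

## Appendix A. Discussions on the algorithm and the assumptions

**Retractions.** For one orbital, the QR and polar retractions of [4] are (3.2) with $t=1$. The Wen–Yin retraction has $t=(1-\|D\|^2/4)^{-1}$, and the geodesic has $t=\tan\|D\|/\|D\|$. The diagonal Padé retractions of [4] rotate $u$ towards $D$ through an angle $\|D\|+O(\|D\|^3)$, so they also have the form (3.2).

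**Step sizes.** The exact direction passes the residual test of [4, Algorithm 1] for every forcing term, and its Hessian-based initial step is $1$. We check that the Armijo test accepts this step near $u_*$.

We have $F(u_*+\varphi)+u_*+\varphi=L\varphi+O_{L^2}(\|\varphi\|_{H^2}^{2/3}\|\varphi\|)$. Together with (3.3) and (3.9), this gives

$$E(u^+)-E(u)=-\tfrac12\langle v,Lv\rangle+O(d^{2/3}\|v\|^2),$$
$$\langle F(u),D\rangle=-\langle v,Lv\rangle+O(d^{2/3}\|v\|^2).$$

Since $\langle u_*,v\rangle=-\frac12\|v\|^2$, we also have $\langle v,Lv\rangle\ge\frac{\nu_1}2\|v\|^2$ for small $d$. The ratio of the two left sides therefore tends to $1/2$ as $d\to0$. The Armijo parameter in [4] is less than $1/4$, so no backtracking occurs if $d_*$ is small.

**Helium-like ions.** Take $V=-2Z/|x|$ and Dirac exchange. After a dilation by $Z$ and division by $Z^2$, the gradient becomes
$$-\Delta u-\frac2{|x|}u+\frac1Z\big((W*u^2)u-c_x|u|^{2/3}u\big).$$
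This is a $C^1$ function of $(u,1/Z)\in H^2\times\mathbb R$ with values in $L^2$.

At $1/Z=0$, the lowest eigenvalue $-1$ is simple and isolated. The implicit function theorem gives a normalized solution with eigenvalue near $-1$ for large $Z$. Its mean-field Hamiltonian and $F'(u_*)$ differ from $-\Delta-2/|x|$ by bounded operators of norm $O(1/Z)$. The solution is therefore the positive ground state of its Hamiltonian, and the coercivity persists. Thus Assumptions 2.1 and 2.2 hold for all sufficiently large $Z$.
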